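\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\id}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\FS}{\mathcal F_{\mathsf{Stab}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\df}{def}

\title{Stabilizer testing with limited quantum memory:\\ a sharp threshold and full tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tester receives copies of an unknown $n$-qubit state one at a time and can carry only $k$ qubits from each copy to the next. Arunachalam and Schatzki showed that $\Theta(n-k)$ copies are needed to decide whether the state is a stabilizer state or has constant infidelity with all of them. Bittel, Eisert, Gong, Mele and Schatzki refined this to $\Theta(n-k+1/\eps)$ at infidelity $\eps$. We strengthen these results in two ways.
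\begin{enumerate}
\item For every fixed infidelity and error probability, the sample complexity is $n-k+O(1)$. With $n-k-c$ copies, the advantage over guessing is $O(2^{-c/2})$. The leading constant remains $1$ whenever $1/\eps=o(n-k)$.
\item For every fixed $\alpha>0$ and every $\beta<\alpha$, deciding whether the stabilizer fidelity is at least $\alpha$ or at most $\beta$ takes $\Theta\big(n-k+(1-\beta)/(\alpha-\beta)^2\big)$ copies. This was known for $k=0$ and $\alpha>\sqrt{2/3}$.
\end{enumerate}
The upper bounds hold for mixed states, and the lower bounds hold for adaptive testers whose memory stays coherent throughout. We also show that stabilizer fidelity can be estimated to any constant accuracy from $O(n-k+1)$ copies.
\end{abstract}

\setcounter{tocdepth}{2}
{\footnotesize\tableofcontents}

\section{Introduction}

Recognizing a stabilizer state can be much cheaper than identifying it. Identification takes $\Theta(n)$ copies~\cite{Mon17}, while the test of Gross, Nezami and Walter~\cite{GNW21} uses six. That test measures two copies jointly, so one of them has to wait in a quantum memory. Hinsche and Helsen~\cite{HH25} showed that without memory the cost must grow with $n$.

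Arunachalam and Schatzki~\cite{AS26} studied the whole range between these cases. Their main theorem says that, with $k$ qubits of memory, $O((n-k)/\eps)$ copies suffice to test a pure state at infidelity $\eps$, and $\Omega(n-k)$ copies are necessary. Bittel, Eisert, Gong, Mele and Schatzki~\cite{BEGMS26} then obtained the order $\Theta(n-k+1/\eps)$, for mixed inputs as well. These results leave two questions.
\begin{quote}
\begin{center}
\textbf{\emph{1.}} Exactly how many copies does one qubit of memory save?\\[0.5mm]
\textbf{\emph{2.}} Does the tradeoff persist when the tester must accept noisy stabilizer states, however noisy they are?
\end{center}
\end{quote}
The complexity of tolerant testing with $k$ qubits of memory is the first open question of~\cite{AS26}.

\subsection{Main results}

We show that one qubit saves exactly one copy, up to an additive constant in the total, and that the tradeoff persists at every constant fidelity. For a density matrix $\rho$ on $n$ qubits, let
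\[
\FS(\rho):=\max_{\ket\phi\in\mathsf{Stab}}\bra\phi\rho\ket\phi ,
\]
where $\mathsf{Stab}$ is the set of pure stabilizer states. Throughout, $0\le k\le n$ and $m:=n-k$. Let $T(n,k,\eps,\delta)$ be the least number of copies with which a protocol with $k$ qubits of memory distinguishes $\FS(\rho)=1$ from $\FS(\rho)\le1-\eps$, with error probability at most $\delta$.

\begin{theorem}[Sharp testing bounds]\label{thm:sharp}
Let $0<\eps\le1-2^{-n}$ and $0<\delta\le1/3$. Then
\begin{equation}\label{eq:main1}
n-k-10\;\le\;T(n,k,\eps,\delta)\;\le\;n-k+O\big(\eps^{-2}\log(1/\delta)\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:main2}
T(n,k,\eps,\delta)\;\le\;m+O_\delta\big(1/\eps+(m\log m)^{2/3}\big).
\end{equation}
A protocol using $n-k-c$ copies has worst-case success probability at most $\frac12+4\cdot2^{-c/2}+2^{-3n^2}$. If $\eps\le1-24n^22^{-n}$, both lower bounds hold even when the input is promised to be pure.
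\end{theorem}

The tester behind~\eqref{eq:main1} runs in polynomial time. By~\eqref{eq:main2}, $T=(1+o(1))(n-k)$ whenever $\delta$ is fixed and $1/\eps=o(n-k)$.

\textbf{Prior work.} The bounds of~\cite{AS26,BEGMS26} determine $T$ up to a constant factor. The lower-bound argument of~\cite{AS26} reaches about $(n-k)/7$ copies. To our knowledge the leading constant was not known even for $k=0$. For a different problem, learning a stabilizer state by unrestricted collective measurements, Chang, Caro, Larocca and West~\cite{CCLW26} proved a threshold at $n+O(1)$ copies.

\begin{theorem}[Optimal tolerant testing bounds]\label{thm:tol}
Let $2^{-n}\le\beta<\alpha\le1$. There is a protocol with $k$ qubits of memory that distinguishes $\FS(\rho)\ge\alpha$ from $\FS(\rho)\le\beta$ with probability at least $2/3$, using
\[
(2/\alpha)^{O(\log(2/\alpha))}\cdot\Big(n-k+\frac{1-\beta}{(\alpha-\beta)^2}\Big)
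\]
copies. Every such protocol needs $\Omega\big(n-k+\alpha(1-\beta)/(\alpha-\beta)^2\big)$ copies. If $\beta\ge600n^22^{-n}$, the lower bound holds for pure inputs.
\end{theorem}

The two bounds match whenever $\alpha$ is bounded away from zero, and $\alpha=1$ recovers $\Theta(n-k+1/\eps)$. The running time is polynomial when $\alpha\ge0.91$. Otherwise it is $2^{O(n-k)}$ times a polynomial in $n$ and the number of copies.

\textbf{Prior work.} The closest result is~\cite[Theorem IV.1]{BEGMS26}. It gives the same number of copies, in polynomial time, for $k=0$ and $\alpha$ at least a constant larger than $\sqrt{2/3}$. The memory-assisted testers of~\cite{AS26,BEGMS26} are non-tolerant. Without a memory restriction, the testers of~\cite{AD25,BvDH25,MT25,IL24} use a number of copies independent of $n$, and need a polynomial gap $\beta\le\alpha^{C}$. Chen, Gong, Ye and Zhang~\cite{CGYZ25} handle arbitrary gaps with two-copy measurements by learning a closest stabilizer state, at a cost linear in $n$.

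\paragraph{Further results.} The same protocol estimates stabilizer fidelity.

\begin{corollary}\label{cor:est}
With $k$ qubits of memory, $\FS(\rho)$ can be estimated to additive error $\eps$, with probability at least $2/3$, from $(2/\eps)^{O(\log(2/\eps))}(n-k+1)$ copies.
\end{corollary}

At $k=n$ this removes the factor $n$ from the copy complexity of the estimator in~\cite{CGYZ25}, while still acting on at most two copies at a time.

\subsection{Proof sketch of testing upper bound}

The tester stores, classically, an $m$-dimensional space $W$ of commuting Pauli labels.
\begin{enumerate}
\item \textbf{Updating $W$.} Partial Bell difference sampling~\cite{AS26} reveals a Bell difference sample modulo $W$. We exchange one generator of $W$ for a random element of this coset. This is a coordinate-free version of the adaptive step of~\cite{BEGMS26}. On a stabilizer state, it puts a new stabilizer into $W$ with probability about $1/2$.
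\item \textbf{Stopping early.} In~\cite{BEGMS26} the step is repeated until $W$ consists of stabilizers. We stop after a number of steps independent of $m$. Our main lemma shows that on an $\eps$-far state, $W$ gains near-stabilizers at rate at most $1/2-\Omega(\eps)$.
\item \textbf{Counting once.} We measure $W$ on $m+O(1)$ copies and compute the dimension of the space of Paulis whose outcome never changed. Hinsche and Helsen~\cite{HH25} use a related rank statistic in a random basis. The updates make a single evaluation of the statistic decisive.
\end{enumerate}

\subsection{Proof sketch of testing lower bound}

As in~\cite{AS26}, we compare a random quadratic phase state with the maximally mixed state, and remove the copies one at a time, starting from the first. We replace their expansion over the stochastic orthogonal group by an exact calculation. The average of $s$ copies is diagonal in a basis indexed by the quadratic statistics of $s$ bit strings. A weighted Hilbert--Schmidt bound in this basis reduces the problem to the overlap of two classical distributions, which we show is $O(2^{s-n})$. The memory contributes a factor $2^k$. Each removal therefore changes the acceptance probability by $O(2^{(s+k-n)/2})$.

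\subsection{Proof sketch of tolerant testing bounds}

Let $\phi$ be a closest stabilizer state. We look for a few stabilizers of $\phi$ such that postselecting on them leaves a state very close to $\phi$. The probability of the postselection is then close to $\FS(\rho)$, and a non-tolerant tester can certify the result. Raising the fidelity by postselection is the idea of stabilizer bootstrapping~\cite{CGYZ25}.

The difficulty is that we see only cosets of $W$, and at low fidelity the updates can lose stabilizers faster than they gain them. However, a Pauli with noticeable expectation can be recovered from its coset with $O(m)$ copies. We prove that postselecting on $O(\log(2/\alpha))$ such Paulis removes almost all the noise from a subgroup of polynomial index in the stabilizer group of $\phi$. The updates then drift toward that subgroup. Once $W$ has a large intersection with it, a random element of a sampled coset is a stabilizer of $\phi$ with noticeable probability. Further stabilizers can then be found at a cost independent of $m$.

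\subsection{Discussion and open questions}
\begin{enumerate}
\item \emph{\textbf{The second-order term.}} We do not know whether $T\le n-k+O_\delta(1/\eps)$.
\item \emph{\textbf{Small fidelity.}} Can the quasipolynomial factor in Theorem~\ref{thm:tol} be made polynomial in $1/\alpha$?
\item \emph{\textbf{Running time.}} For small $\alpha$ we search exhaustively over $2^{O(n-k)}$ Paulis. The question in~\cite{AS26} about time-efficient tolerant testers is thus not settled here in that range.
\end{enumerate}

\section{Preliminaries}

Logarithms are to base $2$, $h$ is the binary entropy function, $0\log0=0$, and $d:=2^n$.

\subsection{Paulis and stabilizer states}

For $u\in V:=\F_2^{2n}$, let $P_u$ be the Hermitian Pauli with label $u$, so that $P_uP_v=(-1)^{[u,v]}P_vP_u$ for the symplectic form $[\cdot,\cdot]$. We write $L^\perp$ for the symplectic complement of $L$. A subspace is \emph{isotropic} if $L\subseteq L^\perp$ and \emph{Lagrangian} if $L=L^\perp$. To \emph{measure} an isotropic $L$ is to measure all $P_u$, $u\in L$, jointly on one copy.

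Given a state $\rho$, put
\[
x_u:=\Tr(P_u\rho),\qquad \Phi(L):=\sum_{u\in L}x_u^2 .
\]
The following is standard.

\begin{fact}\label{fact:pauli}
We have $\sum_{u\in V}x_u^2\le d$. If $[u,v]=1$ then $x_u^2+x_v^2\le1$, so some Lagrangian contains $\{u:x_u^2>1/2\}$. Measurements of an isotropic $L$ on two copies of $\rho$ agree with probability $\Phi(L)/|L|$.
\end{fact}

A stabilizer state $\phi$ has a Lagrangian $M$ and stabilizers $S_u=\pm P_u$, $u\in M$, with $S_u\ket\phi=\ket\phi$. Measuring $M$ on $\rho$ yields a \emph{syndrome} $z$ in the dual space $M^*$, where $S_u$ has outcome $(-1)^{z(u)}$. We write $p$ for the law of $z$. The joint eigenvectors are stabilizer states, so
\begin{equation}\label{eq:syn}
p(0)=\bra\phi\rho\ket\phi,\qquad \Tr(S_u\rho)=\sum_zp(z)(-1)^{z(u)},\qquad \frac{\Phi(M)}d=\sum_zp(z)^2\le\FS(\rho).
\end{equation}
We call $\phi$ \emph{closest} if $p(0)=\FS(\rho)$.

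\subsection{Pauli projectors}

A \emph{Pauli projector} is a product $\Pi$ of factors $(\id\pm P_u)/2$ with commuting $P_u$. Put $\rho_\Pi:=\Pi\rho\Pi/\Tr(\Pi\rho)$. A Pauli projector maps every stabilizer state to a multiple of a stabilizer state, of norm at most $1$. Hence
\begin{equation}\label{eq:proj}
\FS(\rho)\ge\Tr(\Pi\rho)\,\FS(\rho_\Pi).
\end{equation}
If $\Pi=\prod_i(\id+S_{u_i})/2$ is built from stabilizers of $\phi$, then $\Tr(\Pi\rho)=p\{z:z(u_i)=0\text{ for all }i\}$. The syndrome law of $\rho_\Pi$ is then $p$ conditioned on this set.

\subsection{Protocols with quantum memory}

We use the model of~\cite{AS26}. In each round, the protocol applies an instrument to one fresh copy and its $k$-qubit memory. The result is a classical outcome and a new memory state. The instrument may depend on all earlier outcomes, and classical storage is free. All bounds on the number of copies are worst-case bounds.

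To obtain $N$ copies of $\rho_\Pi$, a protocol measures $\{\Pi,\id-\Pi\}$ on fresh copies and discards the failures. This does not touch the memory. If $\Tr(\Pi\rho)\ge\alpha$, Markov's inequality shows that more than $cN/\alpha$ attempts are needed with probability at most $1/c$. Given $\Pi$, this event is independent of all results obtained from the retained copies.

\section{Technical toolkit}

\subsection{Partial Bell difference sampling}

The map $v\mapsto P_v^{\otimes4}$ is a representation of the additive group $V$. Measuring all these operators on $\rho^{\otimes4}$ therefore gives outcomes $(-1)^{[u,v]}$ for a random $u\in V$. Its law is the Bell difference distribution~\cite{GNW21},
\begin{equation}\label{eq:q}
q(u)=\frac1{d^2}\sum_{v\in V}(-1)^{[u,v]}x_v^4,\qquad\text{equivalently}\qquad \E_{u\sim q}(-1)^{[u,v]}=x_v^4 .
\end{equation}
The next lemma is the sampling primitive of~\cite{AS26}, written in an arbitrary Clifford frame.

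\begin{lemma}\label{lem:coset}
For any known isotropic $W$ of dimension $m$, four copies of $\rho$ and $k$ qubits of memory suffice to sample the coset $u+W$ with $u\sim q$.
\end{lemma}
\begin{proof}
After a Clifford, $W$ labels the $Z$-strings on the last $m$ qubits. Then $W^\perp$ labels these strings tensored with arbitrary Paulis on the first $k$ qubits. For a pair of copies, measure the last $m$ qubits of each in the computational basis, and use the memory to measure the two remaining registers in the Bell basis. This measures $P_v\otimes P_v$ for all $v\in W^\perp$. Multiplying the outcomes from two pairs gives $[u,v]$ for all $v\in W^\perp$, which determines $u+W$.
\end{proof}

In the analysis we regard $u$ as drawn from $q$, independently of the past, with only its coset revealed. Part (c) below is a version of the anti-concentration bounds of~\cite{GIKL24,CGYZ25}.

\begin{lemma}\label{lem:q}
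Let $\phi$ be a stabilizer state with Lagrangian $M$ and syndrome law $p$.
\begin{enumerate}
\item[(a)] We have $q(u)\le1/d$ for all $u$, and $\sum_{u\in M}(-1)^{z(u)}q(u)\ge0$ for all $z\in M^*$.
\item[(b)] We have $q(M)\le\FS(\rho)$. For every subspace $L\le M$,
\[
q(L)\ge p(0)^4|L|/d,\qquad q(L^\perp)\ge p\{z:z|_L=0\}^4 .
\]
\item[(c)] If $\phi$ is closest, then $q\{u\in M:z(u)=1\}\ge\FS(\rho)^4/8$ for every nonzero $z\in M^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:q} and Fact~\ref{fact:pauli}, $q(u)\le d^{-2}\sum_vx_v^2\le1/d$. For any subspace $L$ and $a\in V$, \eqref{eq:q} also gives
\[
\sum_{u\in L}(-1)^{[a,u]}q(u)=\frac{|L|}{d^2}\sum_{v\in a+L^\perp}x_v^4 .
\]
Every $z\in M^*$ has the form $[a,\cdot]$, so (a) follows.

Now take $a=0$. We get $q(M)\le\Phi(M)/d\le\FS(\rho)$. For $L\le M$ we get $q(L)\ge(|L|/d)\E_{v\in M}x_v^4$ and $q(L^\perp)=\E_{v\in L}x_v^4$. Since $\E_{v\in L}\Tr(S_v\rho)=p\{z:z|_L=0\}$, and likewise for $M$, Jensen's inequality proves (b).

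For (c), apply a Clifford so that $\ket\phi=\ket{0^n}$ and $z(u)$ records whether the $Z$-string $P_u$ acts on the first qubit. The event in question has projector
\[
\tfrac14\big(\id+Z_1^{\otimes4}-X_1^{\otimes4}-Y_1^{\otimes4}\big)\otimes\bigotimes_{i\ge2}\tfrac12\big(\id+Z_i^{\otimes4}\big).
\]
Each factor with $i\ge2$ dominates $\ket{0000}\bra{0000}$. Write the block $\bra{0^{n-1}}\rho\ket{0^{n-1}}$ on the first qubit as $\frac c2(\id+b_XX+b_YY+b_ZZ)$, where $c\ge\FS(\rho)$. The event then has probability at least $c^4(1+b_Z^4-b_X^4-b_Y^4)/4$. Because $\phi$ is closest, $|b_X|,|b_Y|\le b_Z$. Together with $b_Y^2+b_Z^2\le1$, this gives $b_Y^4\le1/4$. So the probability is at least $3c^4/16$.
\end{proof}

\begin{lemma}\label{lem:weight}
If $W$ is a uniformly random isotropic subspace of dimension $m$, then $\E\Phi(W)\le2$, and $\E|M\cap W|\le2$ for every Lagrangian $M$. If $W,W'$ are any isotropic subspaces and $W\cap W'$ has index at most $2$ in $W'$, then $\Phi(W')\le2\Phi(W)$.
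\end{lemma}
\begin{proof}
A fixed nonzero label lies in the random $W$ with probability $(2^m-1)/(d^2-1)\le1/d$. This gives both expectations. Refining a measurement cannot increase its collision probability, so Fact~\ref{fact:pauli} gives $\Phi(W')\le2\Phi(W\cap W')\le2\Phi(W)$.
\end{proof}

\subsection{Updating an isotropic subspace}

Let $W$ be isotropic of dimension $m$. An \emph{update} samples $u+W$ by Lemma~\ref{lem:coset}, chooses $u'\in u+W$ uniformly, and replaces $W$ by
\[
W':=\begin{cases}W&\text{if }u\in W^\perp,\\ (W\cap u^\perp)+\langle u'\rangle&\text{otherwise.}\end{cases}
\]
The rule depends on $u$ only through its coset, and $W'$ is again isotropic of dimension $m$.

For an isotropic $L$, define the \emph{defect} $\df_L(W):=m-\dim(L\cap W)$. The space $(L\cap W^\perp)+W$ is isotropic and has dimension $\dim(L\cap W^\perp)+\df_L(W)$, which is therefore at most $n$. By Lemma~\ref{lem:q}(a),
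\begin{equation}\label{eq:stall}
q(L\cap W^\perp)\le2^{-\df_L(W)} .
\end{equation}

\begin{lemma}\label{lem:step}
Let $L$ be isotropic and let $g:=\dim(L\cap W')-\dim(L\cap W)$. Condition on $W$ and $u$.
\begin{enumerate}
\item[(a)] Always $|g|\le1$. If $u\in L^\perp+W$, then $L\cap W\subseteq W'$.
\item[(b)] If $u\notin L+W$ or $u\in W^\perp$, then $g\le0$.
\item[(c)] If $u\in(L+W)\setminus W^\perp$, then with probability exactly $1/2$ we have $L\cap(u+W)\subseteq W'$ and $g=1$. Otherwise $g=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $u\notin W^\perp$. Then $H:=W\cap u^\perp$ is a hyperplane of both $W$ and $W'$, so $|g|\le1$. If $u\in L^\perp+W$, then $L\cap W\subseteq H$. This proves (a).

The set $u+W$ consists of two cosets of $H$, and $W'\setminus H$ is a uniformly random one of them. If $u\notin L+W$, neither coset meets $L$, which proves (b). If $u\in L+W$, then $L\cap(u+W)$ is a coset of $L\cap W\subseteq H$. It therefore lies inside one of the two, which proves (c).
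\end{proof}

The next lemma adapts the drift argument of~\cite[Section III]{BEGMS26} to an arbitrary isotropic target $L$.

\begin{lemma}\label{lem:drift}
Suppose $L$ is isotropic and $q(L)-2(1-q(L^\perp))\ge\lambda>0$. Let $J:=\lceil4(m+1)/\lambda\rceil$. Start from any $W_0$ and perform $j$ updates, with $j$ uniform in $\{0,\dots,J-1\}$. With probability at least $\lambda/4$, the resulting subspace $W_j$ satisfies $|L\cap W_j|/|W_j|\ge\lambda/4$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step} and~\eqref{eq:stall},
\[
\E[g\mid W]\ge\tfrac12\big(q(L)-2^{-\df_L(W)}\big)-\big(1-q(L^\perp)\big)\ge\tfrac12\big(\lambda-2^{-\df_L(W)}\big).
\]
The gains $g$ of $J$ consecutive updates sum to at most $m$. Hence $\E2^{-\df_L(W_j)}\ge\lambda-2m/J\ge\lambda/2$. The claim follows because $2^{-\df_L(W_j)}=|L\cap W_j|/|W_j|\le1$.
\end{proof}

\subsection{A tester of optimal order}

We need the upper bound of~\cite{BEGMS26} as a subroutine, and include a short proof.

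\begin{proposition}\label{prop:basic}
$T(n,k,\eps,\delta)=O(m+\eps^{-1}\log(1/\delta))$, by a polynomial-time tester.
\end{proposition}
\begin{proof}
Perform $O(m+\log(1/\delta))$ updates to obtain $W$. Then repeat the following $\lceil4\eps^{-1}\ln(1/\delta)\rceil$ times. Sample $u+W$, choose $u'\in u+W$ uniformly, measure $P_{u'}$ on two fresh copies, and reject if the outcomes differ.

Let $\rho$ be a stabilizer state with Lagrangian $M$, so that $q(M)=1$. The defect $\df_M$ never increases. While it is positive, it decreases with probability at least $1/4$ per update, by Lemma~\ref{lem:step} and~\eqref{eq:stall}. A Chernoff bound gives $W\subseteq M$ with probability at least $1-\delta$. Then every $u'$ lies in $M$, and the tester accepts.

Now let $\FS(\rho)\le1-\eps$, and let $M$ be a Lagrangian containing $\{v:x_v^2>1/2\}$. For any $W$, the law of $u'$ is pointwise at most $1/d$. By~\eqref{eq:syn},
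\[
\E x_{u'}^2\le\tfrac12+\tfrac1{2d}\Phi(M)\le1-\eps/2 .
\]
Each repetition rejects with probability $\E(1-x_{u'}^2)/2\ge\eps/4$.
\end{proof}

\section{Testing upper bound}

In this section we prove the upper bounds in Theorem~\ref{thm:sharp}.

\subsection{The tester}

Given a parameter $\theta\in(0,1)$, put
\[
\eta:=\delta/10,\qquad s:=\lceil2^{11}\theta^{-2}\ln(1/\eta)\rceil .
\]
The lemmas of this section assume $m\ge20s$ and $N\ge m+\log(2/\eta)$.

\medskip
\noindent\textbf{Algorithm 1} (uses $8s+N$ copies and $k$ qubits of memory).
\begin{enumerate}
\item Choose a uniformly random isotropic subspace $W_0$ of dimension $m$.
\item Perform $2s$ updates, obtaining $W_1,\dots,W_{2s}$.
\item Measure $W_{2s}$ on $N$ fresh copies. Let $\widehat K$ be the subspace of those $w\in W_{2s}$ for which all $N$ outcomes of $P_w$ are equal.
\item Accept if and only if $\dim\widehat K\ge(1-\theta/32)s$.
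\end{enumerate}
The space $\widehat K$ is found by Gaussian elimination.

\begin{lemma}\label{lem:complete}
Algorithm 1 accepts a stabilizer state with probability at least $1-2\eta$.
\end{lemma}
\begin{proof}
Let $M$ be its Lagrangian. Then $M\cap W_{2s}\subseteq\widehat K$. Every sample $u$ lies in $M$, so $\dim(M\cap W_j)$ never decreases. While this dimension is below $s$, the event $u\in W_j^\perp$ has probability at most $2^{s-m}$ by~\eqref{eq:stall}. It occurs at any such step with total probability at most $2s\cdot2^{s-m}\le\eta$.

By Lemma~\ref{lem:step}(c), outside this event the final dimension is at least $\min\{s,B\}$, for a suitably coupled $B\sim\mathrm{Bin}(2s,1/2)$. Hoeffding's inequality gives $\Pr[B<(1-\theta/32)s]\le e^{-\theta^2s/1024}\le\eta$.
\end{proof}

\subsection{Soundness: slower growth on far states}

Assume $\FS(\rho)\le1-\theta$. Fix a Lagrangian $M$ containing $\{v:x_v^2>1/2\}$, and define
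\[
b(W):=1-q(M+W).
\]
By Lemma~\ref{lem:step}, an update increases $\dim(M\cap W)$ with probability at most $(1-b(W))/2$. The value $b(W)$ can be zero, for example when $M+W=V$. The key point is that it cannot stay small for two steps in a row.

\begin{lemma}\label{lem:two}
For every $W$, the updated subspace $W'$ satisfies $b(W)+\E b(W')\ge3\theta/16$.
\end{lemma}
\begin{proof}
Write $b=b(W)$. We claim that every fixed $a\notin M$ satisfies
\begin{equation}\label{eq:escape}
\Pr[a\notin M+W']\ge\tfrac12\big(\tfrac38-b\big).
\end{equation}
Suppose first that $a\notin M+W$. With probability $1-b$ we have $u\in M+W$, and then $M+W'\subseteq M+W$. This gives~\eqref{eq:escape}.

Otherwise $a\in w+M$ for some $w\in W\setminus M$. Since $x_w^2\le1/2$, equation~\eqref{eq:q} gives $\Pr[\,[u,w]=1\,]=(1-x_w^4)/2\ge3/8$. So with probability at least $3/8-b$, both $[u,w]=1$ and $u\in M+W$. In that case Lemma~\ref{lem:step}(c) shows that, with probability $1/2$, the space $W'$ contains some $v\in M\cap(u+W)$. This $v$ is orthogonal to all of $M+W'$, whereas $[v,a]=[v,w]=[u,w]=1$. Hence $a\notin M+W'$, which proves~\eqref{eq:escape}.

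Lemma~\ref{lem:q}(b) gives $1-q(M)\ge\theta$. Therefore
\[
\E b(W')=\sum_{a\notin M}q(a)\Pr[a\notin M+W']\ge\frac\theta2\max\Big\{\frac38-b,\,0\Big\}\ge\frac{3\theta}{16}-b.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:slow}
With probability at least $1-2\eta$, we have $\dim(M\cap W_{2s})<(1-\theta/32)s$.
\end{corollary}
\begin{proof}
Split the updates into $s$ consecutive pairs. The number of increases of $\dim(M\cap W_j)$ within a pair lies in $[0,2]$. By Lemma~\ref{lem:two}, its mean given the past is at most $1-3\theta/32$. By the Azuma--Hoeffding inequality, the total number of increases exceeds $(1-\theta/16)s$ with probability at most $e^{-\theta^2s/2048}\le\eta$.

By Lemma~\ref{lem:weight} and Markov's inequality, $\dim(M\cap W_0)\le\log(2/\eta)<\theta s/32$ except with probability $\eta$. Adding the two bounds proves the claim.
\end{proof}

\subsection{Soundness: the final measurement}

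\begin{lemma}\label{lem:false}
With probability at least $1-2\eta$, every $w\in\widehat K$ has $x_w^2>1/2$.
\end{lemma}
\begin{proof}
Given $W_{2s}$, a label $w\in W_{2s}$ lies in $\widehat K$ with probability
\[
\Big(\frac{1+x_w}2\Big)^N+\Big(\frac{1-x_w}2\Big)^N=\chi(x_w^2),\qquad \chi(y):=2^{1-N}\sum_{i\ge0}\binom N{2i}y^i .
\]
The function $\chi$ is convex on $[0,1]$. Also $\chi(1/2)\le2^{1-N/5}$, because $(1+2^{-1/2})/2<2^{-1/5}$. For $y\le1/2$ it follows that
\[
\chi(y)\le\chi(0)+2y\chi(1/2)\le2^{1-N}+2^{2-N/5}y .
\]
Lemma~\ref{lem:weight} gives $\E\Phi(W_{2s})\le2^{2s+1}$. So the expected number of $w\in\widehat K$ with $x_w^2\le1/2$ is at most
\[
2^{m+1-N}+2^{2s+3-N/5}\le\eta+2^{3-2s}\le2\eta,
\]
where we used $N\ge m\ge20s$.
\end{proof}

\paragraph{Proof of the upper bound in~\eqref{eq:main1}.} On the event of Lemma~\ref{lem:false}, $\widehat K\subseteq M\cap W_{2s}$. By Corollary~\ref{cor:slow}, Algorithm 1 therefore rejects every state with $\FS(\rho)\le1-\theta$ with probability at least $1-4\eta$. Take $\theta=\eps$ and $N=m+\lceil\log(2/\eta)\rceil$. If $m\ge20s$, we obtain a tester with $m+O(s)$ copies. If $m<20s$, the tester of Proposition~\ref{prop:basic} uses only $O(s)$ copies.\qed

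\subsection{Small infidelity}

We now prove~\eqref{eq:main2}. By Proposition~\ref{prop:basic} we may assume that $m$ is large in terms of $\delta$. Put $\theta:=(m\log m)^{-1/3}$, so that $s=O_\delta((m\log m)^{2/3})$ and $m\ge20s$. If $\eps\ge\theta$, then~\eqref{eq:main1} suffices, so let $\eps<\theta$. Run Algorithm 1 with
\[
N:=\Big\lceil\max\Big\{\frac{m+\log(2/\eta)}{1-h(2\theta)},\ \frac{3\ln(1/\eta)}\eps\Big\}\Big\rceil,
\]
and add one rule:
\begin{quote}
Reject if, for some $w\in W_{2s}$, one of the two outcomes of $P_w$ occurs at least once and at most $2\theta N$ times.
\end{quote}
Since $h(2\theta)=O(\theta\log m)$, the number of copies $8s+N$ satisfies~\eqref{eq:main2}.

\paragraph{Completeness.} On a stabilizer state, each Pauli has either constant outcomes or independent unbiased outcomes. So the new rule fires with probability at most $2^{m+1}2^{-N(1-h(2\theta))}\le\eta$. The total error is at most $3\eta$.

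\paragraph{Soundness.} States with $\FS(\rho)\le1-\theta$ are rejected as before. Suppose $1-\theta<\FS(\rho)\le1-\eps$. Let $M$ now be the Lagrangian of a closest stabilizer state, and put $K:=M\cap W_{2s}$. We first show that every fixed nonzero $z\in M^*$ satisfies
\begin{equation}\label{eq:detect}
\Pr[z|_K=0]\le3\eta .
\end{equation}
Except with probability $\eta$, we have $\dim(M\cap W_0)\le s$. Then $\df_M(W_j)\ge m-3s\ge17s$ for all $j$. Given such a $W_0$ and the past, each update has $u\in M$, $z(u)=1$ and $u\in W'$ with probability at least
\[
\tfrac12\big((1-\theta)^4/8-2^{-17s}\big)\ge\tfrac1{20}.
\]
Here we used Lemma~\ref{lem:q}(c), equation~\eqref{eq:stall} and Lemma~\ref{lem:step}(c).

Consider the last $j_0:=\lceil20\ln(1/\eta)\rceil$ updates. Except with probability $\eta$, one of them inserts such a $u$. All their samples lie in $M$ except with probability $j_0(1-q(M))\le4\theta j_0\le\eta$. In that case the inserted label survives to the end, by Lemma~\ref{lem:step}(a). This proves~\eqref{eq:detect}.

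The outcomes on $K$ in step 3 are distributed as the restrictions to $K$ of independent syndromes $z_1,\dots,z_N\sim p$, which we may draw independently of steps 1 and 2. Each $z_i$ is nonzero with probability between $\eps$ and $\theta$. So the number of nonzero $z_i$ lies in $[1,2\theta N]$, except with probability $e^{-\eps N}+e^{-\theta N/3}\le2\eta$.

Apply~\eqref{eq:detect} to the first nonzero $z_i$. Except with a further probability $3\eta$, some $w\in K$ has $z_i(w)=1$, and this $w$ triggers the new rule. The total error is at most $5\eta<\delta$.\qed

\section{Testing lower bounds}

\subsection{Construction of the hard ensembles}

Let $\mathcal G$ be a linear space of functions $\F_2^n\to\F_2$ that contains all polynomials of degree at most $2$. For $f\in\mathcal G$, put
\[
\ket{\psi_f}:=d^{-1/2}\sum_{y\in\F_2^n}(-1)^{f(y)}\ket y,\qquad\psi_f:=\ket{\psi_f}\bra{\psi_f}.
\]
If $\mathcal G$ consists exactly of those polynomials, every $\psi_f$ is a stabilizer state. This is the ensemble of~\cite{AS26}. If $\mathcal G$ consists of all functions, most $\psi_f$ are far from every stabilizer state. One argument covers both cases.

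\begin{theorem}\label{thm:lower}
Consider any protocol with $t$ copies and $k$ qubits of memory. Its acceptance probability on $\psi_f$, averaged over uniform $f\in\mathcal G$, differs from its acceptance probability on $\id/d$ by at most $4\cdot2^{(t-m)/2}$.
\end{theorem}

The bound is trivial for $n=1$, so we assume $n\ge2$.

\subsection{Rewriting the tensor powers}

For $y\in\F_2^n$, let $e_y\in\mathcal G^*$ be evaluation at $y$. Fix $s\ge0$, and let $\pi$ be the law of $G=e_{y_1}+\dots+e_{y_s}$ for independent uniform $y_i$. For $G$ in the support of $\pi$, let $\ket G$ be the normalized uniform superposition of the tuples $(y_1,\dots,y_s)$ that produce $G$. These vectors are orthonormal, and
\begin{equation}\label{eq:tensor}
\ket{\psi_f}^{\otimes s}=\sum_G\sqrt{\pi(G)}\,(-1)^{G(f)}\ket G .
\end{equation}
A decomposition of this kind is used for learning in~\cite{CCLW26}. We need two properties of the functionals $e_y$.

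\begin{fact}\label{fact:sidon}
For $a\ne b$, the sum $e_a+e_b$ determines the unordered pair $\{a,b\}$.
\end{fact}
\begin{proof}
The symmetric difference of two different pairs has two or four points. Fix one of them, $c$. Any three distinct points of $\F_2^n$ are affinely independent. Hence a product of at most two affine functions equals $1$ at $c$ and $0$ at the other points of the symmetric difference. This polynomial separates the two sums.
\end{proof}

\begin{lemma}\label{lem:overlap}
For all $a\ne b$, $\ \sum_G\sqrt{\pi(G)\,\pi(G+e_a+e_b)}\le5\cdot2^{s-n}$.
\end{lemma}
\begin{proof}
The sum is the Bhattacharyya overlap of the laws of $G+e_a$ and $G+e_b$, where $G\sim\pi$. By Cauchy--Schwarz, applying the same function to both variables cannot decrease this overlap. We may thus restrict the functionals to polynomials of degree at most $2$. That space and the uniform distribution are invariant under invertible affine maps. These maps act transitively on ordered pairs of distinct points, so we may assume that $a$ and $b$ are linearly independent.

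Evaluating on the monomials maps the two variables to the matrices
\[
Q_a:=aa^\top+\sum_{i\le s}y_iy_i^\top,\qquad Q_b:=bb^\top+\sum_{i\le s}y_iy_i^\top .
\]
Put $U:=\operatorname{span}(y_1,\dots,y_s)$ and $\xi:=2^{s-n}$. The law of $U$ is invariant under invertible linear maps, so
\[
\Pr[a\in U]=\E\frac{|U|-1}{d-1}\le\xi,\qquad \Pr[a,b\in U]=\E\frac{(|U|-1)(|U|-2)}{(d-1)(d-2)}\le\xi^2 .
\]
Likewise $\Pr[b\in U+\langle a\rangle]\le2\xi$.

The range of $Q_a$ lies in $U+\langle a\rangle$. If $a\notin U$, the range contains $a$: choosing $v$ with $v\cdot a=1$ and $v\cdot y_i=0$ for all $i$ gives $Q_av=a$. The same statements hold for $b$. Now sort matrices into four classes, according to which of $a,b$ lie in their range.
\begin{itemize}
\item \emph{Both.} This class has probability at most $2\xi$ under each law.
\item \emph{Neither.} This class has probability at most $\xi$ under each law.
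\item \emph{Only $b$.} For $Q_a$ this forces $a\in U$, and then $b\in U$. So the class has probability at most $\xi^2$ under the law of $Q_a$.
\item \emph{Only $a$.} Symmetrically, this class has probability at most $\xi^2$ under the law of $Q_b$.
\end{itemize}
The overlap is therefore at most $2\xi+\xi+\xi+\xi$.
\end{proof}

\subsection{Passing one copy through the memory}

The weighted Hilbert--Schmidt bound in the next proof is familiar from privacy amplification~\cite{Ren05}.

\begin{lemma}\label{lem:memory}
For a linear map $A:\mathbb C^d\to\mathbb C^{2^k}$, let $D:=\E_f\big[A(\psi_f-\id/d)A^\dagger\otimes\psi_f^{\otimes s}\big]$. Then
\[
\|D\|_1\le\sqrt{10}\cdot2^{(s-m)/2}\,\frac{\Tr(A^\dagger A)}d .
\]
\end{lemma}
\begin{proof}
For $a\neq b$ put $A_{ab}:=A(\ket a\bra b+\ket b\bra a)A^\dagger$. The diagonal of $\psi_f$ is $\id/d$. By~\eqref{eq:tensor} and orthogonality of characters,
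\[
D=\frac1d\sum_{\{a,b\}}A_{ab}\otimes\sum_{G+G'=e_a+e_b}\sqrt{\pi(G)\pi(G')}\,\ket G\bra{G'},
\]
where the outer sum runs over unordered pairs of distinct points.

Define $\widetilde D$ by the same formula with fourth roots in place of square roots. Let $\omega:=\id_{2^k}\otimes\sum_G\pi(G)\ket G\bra G$. Then $D=\omega^{1/4}\widetilde D\,\omega^{1/4}$, and H\"older's inequality gives
\[
\|D\|_1\le\|\omega^{1/4}\|_4^2\,\|\widetilde D\|_2=2^{k/2}\|\widetilde D\|_2 .
\]
By Fact~\ref{fact:sidon}, different pairs $\{a,b\}$ involve disjoint sets of entries $(G,G')$, so their terms are orthogonal. Put $v_a:=\|A\ket a\|^2$, so that $\|A_{ab}\|_2^2\le4v_av_b$. Lemma~\ref{lem:overlap} now yields
\[
\|\widetilde D\|_2^2\le\frac{5\cdot2^{s-n}}{d^2}\sum_{\{a,b\}}4v_av_b\le\frac{10\cdot2^{s-n}}{d^2}\big(\Tr A^\dagger A\big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
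For $0\le j\le t$, let hybrid $j$ be the experiment in which the first $j$ copies are $\id/d$ and the remaining ones are $\psi_f$, for a single uniform $f$. Hybrids $j-1$ and $j$ differ only in copy $j$, and in both of them the first $j-1$ rounds do not depend on $f$.

The first $j$ rounds thus act on copy $j$ as a fixed instrument, whose outputs are the transcript and the memory. Let its Kraus operators be $A_i:\mathbb C^d\to\mathbb C^{2^k}$, with $\sum_iA_i^\dagger A_i=\id$. (For continuous outcomes, read the sum as an integral.) The rest of the protocol is a measurement on these outputs and on $s=t-j$ further copies of $\psi_f$.

By the triangle inequality and Lemma~\ref{lem:memory}, the acceptance probabilities of the two hybrids differ by at most $\frac12\sqrt{10}\cdot2^{(s-m)/2}$. Summing over $s=0,\dots,t-1$ gives at most
\[
\frac{\sqrt{10}}{2(\sqrt2-1)}\,2^{(t-m)/2}<4\cdot2^{(t-m)/2}.\qedhere
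\]
\end{proof}

\subsection{Lower bound for testing}

\begin{fact}\label{fact:far}
For a uniformly random function $f$, we have $\Pr[\FS(\psi_f)>24n^2/d]\le2^{-3n^2}$.
\end{fact}
\begin{proof}
Fix a unit vector $\phi$. Hoeffding's inequality for the real and imaginary parts of $\langle\phi|\psi_f\rangle$ gives $\Pr[|\langle\phi|\psi_f\rangle|^2>y]\le4e^{-yd/4}$. A stabilizer state is specified by $n$ signed Paulis, so there are at most $2^{3n^2}$ of them. Finally, $2^{3n^2}\cdot4e^{-6n^2}\le2^{-3n^2}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sharp}]
Consider a tester with $t$ copies and worst-case error $\delta$. Since $\FS(\id/d)=2^{-n}\le1-\eps$, Theorem~\ref{thm:lower} for quadratic phases gives $1-2\delta\le4\cdot2^{(t-m)/2}$.

If the tester is only correct on pure states, apply Theorem~\ref{thm:lower} both to quadratic phases and to arbitrary phases. For $\eps\le1-24n^2/d$, Fact~\ref{fact:far} gives
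\[
1-2\delta-2^{-3n^2}\le8\cdot2^{(t-m)/2}.
\]
This inequality therefore holds in both cases, and it implies the stated bound on the success probability. For $\delta\le1/3$ and $n\ge2$, its left side is at least $1/4$, so $t\ge m-10$. For $n=1$ that bound is trivial.
\end{proof}

\section{Tolerant testing of stabilizer states}

\subsection{Upper bound}

The main step is to remove the noise by postselection, at a cost that is additive in $m$ and the accuracy term.

\begin{proposition}\label{prop:purify}
Let $\alpha,\zeta\in(0,1]$. There is a protocol with $k$ qubits of memory that uses at most $(2/\alpha)^{O(1)}(m+\log^2(2/\zeta))$ copies, and either aborts or outputs a Pauli projector $\Pi$. If $\FS(\rho)\ge\alpha$ and $\phi$ is a closest stabilizer state, then with probability at least $(\alpha/2)^{O(\log(2/\alpha))}$,
\[
\Pi\ket\phi=\ket\phi\qquad\text{and}\qquad\bra\phi\rho_\Pi\ket\phi\ge1-\zeta .
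\]
\end{proposition}

Fix such a $\phi$, with Lagrangian $M$ and syndrome law $p$. We use the parameters
\[
\gamma:=\alpha^5/2,\qquad r:=\lceil6\log(1/\gamma)\rceil,\qquad\lambda:=2^{-r}\alpha^4/2,\qquad\kappa:=\lambda\alpha^4/32 .
\]
Let $\ell$ be the least integer with $(3/4)^\ell\le\alpha\lambda/200$. Then $\gamma,\lambda,\kappa\ge(\alpha/2)^{O(1)}$ and $r,\ell=O(\log(2/\alpha))$.

\paragraph{Recovering Paulis with noticeable expectation.} The first lemma is a noisy version of the suffix recovery in the hidden-shift subroutine of~\cite{AS26}. Searching for large correlations in this way was suggested there.

\begin{lemma}\label{lem:heavy}
There is a protocol with $k$ qubits of memory and $O((m+1)/\gamma^2)$ copies that outputs each label $u$ with $|x_u|\ge\gamma$ with probability at least $\gamma^2q(u)/256$.
\end{lemma}
\begin{proof}
Choose a uniformly random isotropic $W$ of dimension $m$. Sample $u+W$, choose $u'\in u+W$ uniformly, and let $W^+:=(W\cap u^\perp)+\langle u'\rangle$. This space is isotropic, of dimension at most $m+1$. Measure it on $O((m+1)/\gamma^2)$ copies. List the $w\in W^+$ whose empirical mean has absolute value at least $3\gamma/4$, and output a uniformly random member of the list.

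Condition on the value of $u$, with $|x_u|\ge\gamma$. Each of the following events has probability at least $1/2$, given the earlier ones.
\begin{itemize}
\item $\Phi(W)\le4$. This follows from Lemma~\ref{lem:weight}, since $W$ is independent of $u$.
\item $u\in W^+$. This holds whenever $u+u'\in W\cap u^\perp$.
\item All empirical means are within $\gamma/4$ of the values $x_w$. This follows from Hoeffding's inequality and a union bound.
\end{itemize}
On these events the list contains $u$, and all its members have $|x_w|\ge\gamma/2$. Since $\Phi(W^+)\le8$ by Lemma~\ref{lem:weight}, the list has at most $32/\gamma^2$ members.
\end{proof}

These Paulis need not generate $M$. We show that they nevertheless detect all errors on a subspace of small codimension. The dimension bound is the entropic proof of Chang's lemma~\cite{IMR14}.

\begin{lemma}\label{lem:chang}
The set $\Lambda:=\{u\in M:|x_u|\ge\gamma\}$ has $q(\Lambda)\ge\gamma$. Let $\mu$ be $q$ conditioned on $\Lambda$. There is a subspace $L\le M$ of codimension at most $r$ such that
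\[
\Pr_{u\sim\mu}[z(u)=1]\ge\tfrac14\qquad\text{for every }z\in M^*\text{ with }z|_L\ne0 .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:syn} and Lemma~\ref{lem:q}(a),(b),
\[
\sum_{u\in M}q(u)\Tr(S_u\rho)=\sum_zp(z)\sum_{u\in M}(-1)^{z(u)}q(u)\ge p(0)\,q(M)\ge\alpha^5=2\gamma .
\]
Labels outside $\Lambda$ contribute at most $\gamma$ to the left side, so $q(\Lambda)\ge\gamma$.

It follows that $\mu(u)\le1/(\gamma d)$ for all $u$. Thus $\mu$ has entropy at least $n-\log(1/\gamma)$. Let $\Gamma:=\{z:\Pr_\mu[z(u)=1]<1/4\}$. Choose $z_1,\dots,z_j\in\Gamma$ forming a basis of its span, and extend them to a basis of $M^*$. Subadditivity bounds the entropy of $\mu$ by $j\,h(1/4)+(n-j)\le n-j/6$. Hence $j\le r$, and we take $L$ to be the common kernel of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:purify}]
The protocol has four steps, and we analyze each one assuming that the earlier ones succeeded. It aborts if the Paulis meant to define a projector do not commute. Steps 2 and 4 each need at most some predetermined number $N$ of postselected copies, and the protocol aborts if $2N/\alpha$ attempts do not supply them. A projector that fixes $\phi$ has $\Tr(\Pi\rho)\ge\alpha$, so these two caps reduce the success probability by a factor of at most $4$.

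\medskip\noindent\emph{Step 1: remove the noise on $L$.} Run Lemma~\ref{lem:heavy} independently $\ell$ times. Attach a uniformly random sign to each output, and let $\Pi_1$ be the resulting projector.

Each run produces $S_u$ with probability at least $(\gamma^3/512)\mu(u)$. So the joint law of the outputs dominates $(\gamma^3/512)^\ell$ times the law of $(S_{u_1},\dots,S_{u_\ell})$ for independent $u_i\sim\mu$. Under the latter law, a syndrome with $z|_L\ne0$ vanishes on all the $u_i$ with probability at most $(3/4)^\ell$. By Markov's inequality, with probability at least $\frac12(\gamma^3/512)^\ell$ the outputs are stabilizers $S_{u_i}$ of $\phi$ and
\begin{equation}\label{eq:clean}
p\{z:\ z|_L\ne0,\ z(u_1)=\dots=z(u_\ell)=0\}\le\alpha\lambda/100 .
\end{equation}

\noindent\emph{Step 2: align $W$ with $M$.} Run the procedure of Lemma~\ref{lem:drift} on copies of $\rho_{\Pi_1}$, and call the result $W$.

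The state $\rho_{\Pi_1}$ has fidelity at least $\alpha$ with $\phi$. By~\eqref{eq:clean}, its syndrome vanishes on $L$ with probability at least $1-\lambda/100$. By Lemma~\ref{lem:q}(b), its Bell difference distribution $q_1$ satisfies
\[
q_1(L)\ge2^{-r}\alpha^4=2\lambda,\qquad1-q_1(L^\perp)\le\lambda/25 .
\]
So Lemma~\ref{lem:drift} applies. With probability at least $\lambda/4$ we obtain $|M\cap W|/|W|\ge\lambda/4$.

From now on, to \emph{draw a label} means to sample $u+W$ from the original state $\rho$ and return $u'=u+w$, with $w\in W$ uniform. This costs four copies. We claim that
\begin{equation}\label{eq:draw}
\Pr[u'\in M\text{ and }z(u')=1]\ge\kappa\qquad\text{for every nonzero }z\in M^* .
\end{equation}
Indeed, $w\in M$ with probability at least $\lambda/4$. Condition on this. If $z$ vanishes on $M\cap W$, the event in~\eqref{eq:draw} has conditional probability at least $\alpha^4/8$, by Lemma~\ref{lem:q}(c). Otherwise $z(w)$ is a fair bit, and the conditional probability is $q(M)/2\ge\alpha^4/2$.

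\medskip\noindent\emph{Step 3: reach high fidelity.} Draw $r$ labels and attach uniformly random signs. Multiply $\Pi_1$ by the corresponding factors to obtain $\Pi_2$.

Consider the space of syndromes that vanish on $L$ and on the labels drawn so far in this step. Initially it has dimension at most $r$. By~\eqref{eq:draw}, with probability at least $\kappa/2$ the next signed Pauli is a stabilizer of $\phi$ and, if the space is still nonzero, lowers its dimension. So with probability at least $(\kappa/2)^r$, the projector $\Pi_2$ is built from stabilizers of $\phi$ and the space ends as $\{0\}$. Then~\eqref{eq:clean} gives $\Tr(\Pi_2\rho)\le p(0)+\alpha/100$. In particular, $\bra\phi\rho_{\Pi_2}\ket\phi\ge0.91$.

\medskip\noindent\emph{Step 4: reach fidelity $1-\zeta$.} Draw $R:=\lceil\kappa^{-1}\ln(4/(\alpha\zeta))\rceil$ labels. Estimate the expectation of each corresponding Pauli on $O(\log(2R))$ copies of $\rho_{\Pi_2}$, so that all estimates are within $0.1$ with probability at least $3/4$. Keep the Paulis whose estimate exceeds $0.7$ in absolute value, each with the sign of its estimate. Output their projector $\Pi$.

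In the state $\rho_{\Pi_2}$, every $S_u$ with $u\in M$ has expectation at least $0.82$. A Pauli with label outside $M$ anticommutes with one of these, so its expectation has absolute value at most $\sqrt{1-0.82^2}<0.58$. Hence, when the estimates are accurate, we keep exactly the $S_u$ for the drawn labels $u\in M$.

By~\eqref{eq:draw}, a fixed nonzero syndrome vanishes on all drawn labels in $M$ with probability at most $(1-\kappa)^R\le\alpha\zeta/4$. By Markov's inequality, with probability at least $3/4$ such syndromes have total $p$-mass at most $\alpha\zeta$. So with probability at least $1/2$, the projector $\Pi$ fixes $\phi$ and $\Tr(\Pi\rho)\le p(0)+\alpha\zeta$. This gives $\bra\phi\rho_\Pi\ket\phi\ge1-\zeta$.

\medskip
Altogether, the success probability is at least
\[
\frac\lambda{64}\Big(\frac{\gamma^3}{512}\Big)^\ell\Big(\frac\kappa2\Big)^r\ge(\alpha/2)^{O(\log(2/\alpha))}.
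\]
The number of copies is
\[
O\Big(\frac{\ell(m+1)}{\gamma^2}+\frac{m+1}{\alpha\lambda}+r+\frac{R\log(2R)}\alpha\Big),
\]
which is within the stated bound.
\end{proof}

Only the listing in Lemma~\ref{lem:heavy} takes exponential time. If $\alpha\ge0.91$, we skip Steps 1 and 3, and set $\Pi_1=\Pi_2=\id$, $L=M$, $\lambda=1/20$ and $\kappa=\lambda\alpha^4/32$. Lemma~\ref{lem:drift} still applies, because $3q(M)-2\ge3(0.91)^4-2>1/20$. Step 4 is unchanged, and the protocol runs in polynomial time.

\paragraph{Putting the tester together.} Write $\Delta:=\alpha-\beta$. Let $c$ be the lower bound on the success probability in Proposition~\ref{prop:purify}, which does not depend on $\zeta$. Put $J:=\lceil5/c\rceil$ and $\delta:=1/(50J)$. Let $N_0=O(m+\Delta^{-1}\log(1/\delta))$ be the number of copies used by Proposition~\ref{prop:basic} at infidelity $\Delta/2$ and error $\delta$. Finally put $\zeta:=1/(100N_0)$.

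\medskip
\noindent\textbf{Algorithm 2.} Perform $J$ independent trials, and accept if some trial passes all three steps.
\begin{enumerate}
\item Obtain $\Pi$ from Proposition~\ref{prop:purify}. The trial fails if that protocol aborts.
\item Measure $\Pi$ on $O((1-\beta)\Delta^{-2}\log(1/\delta))$ copies. Require an empirical frequency of at least $\alpha-\Delta/4$.
\item Run the tester of Proposition~\ref{prop:basic} on $N_0$ copies of $\rho_\Pi$. Require that it accepts, and that at most $10N_0/\alpha$ postselection attempts are needed.
\end{enumerate}

Step 2 distinguishes $\Tr(\Pi\rho)\ge\alpha$ from $\Tr(\Pi\rho)\le\alpha-\Delta/2$ with error at most $\delta$. To see this, note that by monotonicity it suffices to consider the two boundary values. At both of them the variance is at most $1-\beta$. Bernstein's inequality then gives the claim, since $\Delta\le1-\beta$.

\emph{Soundness.} Let $\FS(\rho)\le\beta$. We have $(\alpha-\Delta/2)(1-\Delta/2)>\beta$. So by~\eqref{eq:proj}, every Pauli projector satisfies $\Tr(\Pi\rho)\le\alpha-\Delta/2$ or $\FS(\rho_\Pi)\le1-\Delta/2$. Each trial thus passes with probability at most $\delta$, and the algorithm accepts with probability at most $1/50$.

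\emph{Completeness.} Let $\FS(\rho)\ge\alpha$. Except with probability $e^{-5}$, some trial obtains a projector with the properties in Proposition~\ref{prop:purify}. Consider the first such trial. Since $\Tr(\Pi\rho)\ge\FS(\rho)\ge\alpha$, step 2 fails with probability at most $\delta$. The trace distance between $\rho_\Pi^{\otimes N_0}$ and $\phi^{\otimes N_0}$ is at most $\sqrt{N_0\zeta}=1/10$. Including the cap on attempts, step 3 fails with probability at most $\delta+1/10+1/10$. The total error is below $1/3$.

\emph{Copies.} We have $\log^2(2/\zeta)=O(N_0)$ and $1/\Delta\le(1-\beta)/\Delta^2$. So the algorithm uses at most
\[
(2/\alpha)^{O(1)}\,J\log(50J)\Big(m+\frac{1-\beta}{\Delta^2}\Big)
\]
copies. This proves the upper bound in Theorem~\ref{thm:tol}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:est}]
Run Algorithm 2 with $\alpha=\Delta=\eps$. Replace step 2 by an estimate of $\Tr(\Pi\rho)$ that is accurate to $\eps/2$ with probability at least $1-\delta$. Output the largest estimate among the trials that pass step 3, or $0$ if there is none.

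Except with probability $2J\delta=1/25$, all estimates are accurate and every passing trial has $\FS(\rho_\Pi)>1-\eps/2$. By~\eqref{eq:proj}, the output is then at most $\FS(\rho)+\eps$. If $\FS(\rho)<\eps$, this is all we need. Otherwise, the completeness argument shows that, except with probability $e^{-5}+\delta+1/5$, some passing trial has $\Tr(\Pi\rho)\ge\FS(\rho)$. The output is then at least $\FS(\rho)-\eps/2$. The total error is below $1/3$.
\end{proof}

\subsection{Lower bound}

A tester for Theorem~\ref{thm:tol} also solves the problem of Theorem~\ref{thm:sharp} with $\eps=1-\beta$. So it needs at least $\max\{1,m-10\}=\Omega(m)$ copies, for pure inputs as well when $\beta\ge600n^2/d$.

The other term comes from a standard two-point argument, which allows unlimited memory. For $y\in\{\alpha,\beta\}$, consider
\[
\rho_y:=y\ket{0^n}\bra{0^n}+\frac{1-y}{d-1}\big(\id-\ket{0^n}\bra{0^n}\big).
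\]
Since $y\ge1/d$, its largest eigenvalue is $y$, so $\FS(\rho_y)=y$.

For pure inputs, use instead $\sqrt y\ket{0^n}+\sqrt{1-y}\ket1\ket g$, where $\ket g$ is an $(n-1)$-qubit state of stabilizer fidelity at most $\beta/12$. Such a state exists by Fact~\ref{fact:far}, because $\beta\ge600n^2/d$. Projecting the first qubit onto $\ket1$ shows that $\ket1\ket g$ also has stabilizer fidelity at most $\beta/12$. Any stabilizer state other than $\ket{0^n}$ has overlap at most $2^{-1/2}$ with $\ket{0^n}$. Its overlap with our state is thus at most $\sqrt{y/2}+\sqrt{\beta/12}\le\sqrt y$. So this state also has stabilizer fidelity $y$.

In both families, the two states have root fidelity $b=\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}$, and
\[
2(1-b)=\big(\sqrt\alpha-\sqrt\beta\big)^2+\big(\sqrt{1-\beta}-\sqrt{1-\alpha}\big)^2\le\frac{\Delta^2}\alpha+\frac{\Delta^2}{1-\beta}\le\frac{2\Delta^2}{\alpha(1-\beta)} .
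\]
The trace distance between their $t$-fold tensor powers is at most $\sqrt{1-b^{2t}}\le\sqrt{2t(1-b)}$. A successful tester requires it to be at least $1/3$. Hence $t\ge\alpha(1-\beta)/(18\Delta^2)$, which completes the proof of Theorem~\ref{thm:tol}.\qed

\end{document}
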